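# The Critical Dimension for Bayesian Graph Selection Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning for Gaussian graphical models is often confined to decomposable graphs. If the true graph is not decomposable, the natural target is the set of its minimal triangulations. Niu, Pati and Mallick proved that the hyper-inverse Wishart posterior finds this set when $p=O(n^\alpha)$ with $\alpha<1/3$, and conjectured that the growth rate cannot be relaxed. We determine the exact exponent for the family of procedures in which both the edge inclusion probability and a power on the likelihood may be tuned. It is $4/5$. Under an edge strength condition that covers all graphs of bounded degree with partial correlations bounded away from zero, a fractional posterior concentrates on minimal triangulations whenever $p\le n^{4/5}/\log^3 n$. So does the ordinary posterior under a randomly perturbed graph prior. No assumption is made on treewidth, fill-in or condition number. For $p\ge n^{4/5}\log n$, every member of the family, including the ordinary posterior, gives vanishing probability to minimal triangulations for some model satisfying the same condition. The obstruction is a selection bias in a sample partial correlation, caused by choosing among exponentially many correct models.

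## 1. Introduction

Decomposable graphs are attractive for Bayesian covariance selection because the hyper-inverse Wishart (HIW) prior [4] gives their marginal likelihoods in closed form. Real dependence graphs often contain chordless cycles, so it matters what a posterior restricted to decomposable graphs selects when the true graph $G_t$ is excluded.

For fixed dimension $p$, Fitch, Jones and Massam [5] identified the limit as the set $\mathcal M_t$ of minimal triangulations of $G_t$. Niu, Pati and Mallick [11] proved concentration on $\mathcal M_t$ for $p=O(n^\alpha)$, $\alpha<1/3$, with the HIW $g$-prior [2] and a Bernoulli prior on edges. They conjectured that this rate cannot be relaxed, and attributed the barrier to the HIW construction rather than to the graph prior. Lee and Cao [9] obtained selection consistency for $p\gg n$, but with $G_t$ decomposable. Liu and Martin [10] used a fractional likelihood, as in [1], to obtain estimation rates, again with $G_t$ decomposable.

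Misspecification changes the problem because there is no longer one smallest correct model. There may be exponentially many, and the data choose among them. A test statistic for one further edge has its null distribution for each fixed triangulation, but not for the chosen one.

In this article we show that this effect creates a barrier at $p=n^{4/5}$, up to logarithmic factors. Informally, let $\beta\le1$ be the power on the likelihood and $\lambda$ the total penalty per edge, and ignore logarithms.

- Rejecting isolated false edges requires $\lambda\gtrsim1$.
- Keeping every edge of a long cycle requires $\lambda\lesssim\beta n/p$, so $\beta\gtrsim p/n$.
- For small $\beta$, selection can shift a standardized partial correlation by $\beta p/\sqrt n$. Rejecting the corresponding edge requires $\lambda\gtrsim\beta^3p^2/n$.

These demands are compatible when $p^5\lesssim n^4$. We prove that this condition is both sufficient and necessary.

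The main technical step is a bound on the selection effect. A union bound, or the information bound of Russo and Zou [14] applied with the entropy of the model space, allows a selected log likelihood ratio of order $p\log p$. We reduce this to $1+\beta^2p^2\log^2p/n$. The proof iterates the Stein–Haff identity [6] over independent posterior draws. Integration by parts over such replicas is a standard tool for spin glasses [15]. Here each iteration turns a linear statistic into a smaller linear statistic, and only second-order terms remain.

§2 collects notation and defines edge strength, and §3 describes the model. §4 contains the consistency results and §5 the matching inconsistency result. A discussion follows in §6. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Decomposable graphs and triangulations

The rows of the $n\times p$ matrix $\mathrm Y$ are independent $N_p(0,\Omega^{-1})$, with $p<n$, and $S=\mathrm Y^T\mathrm Y/n$. The true graph $G_t$ joins $i$ and $j$ when $\Omega_{ij}\ne0$. The smallest absolute partial correlation on its edges is $\rho_L$. A *triangulation* is a decomposable graph containing $G_t$, and $\mathcal M_t$ is the set of those minimal under inclusion.

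A decomposable graph $G$ has a *perfect ordering*, in which the earlier neighbours $\mathrm{pa}(v)$ of each vertex form a complete set. The multiset of the numbers $d_v=|\mathrm{pa}(v)|$ does not depend on the ordering. Let $\mathcal P_G$ be the positive definite matrices that vanish on the non-edges of $G$. The maximized log likelihood is, up to a constant,
$$\ell_G(S)=\max_{\Theta\in\mathcal P_G}\frac n2\{\log\det\Theta-\mathrm{tr}(S\Theta)\}=-\frac n2\Big\{p+\sum_v\log \mathrm{var}_S(v\mid \mathrm{pa}(v))\Big\}.\tag{2.1}$$
We abbreviate it to $\ell_G$ and call the maximizer $\hat\Omega_G$.

We use two standard facts [8]. First, nested decomposable graphs are joined by a chain of decomposable graphs, each adding one edge. Second, suppose $G$ and $G-e$ are decomposable. Then $e=\{i,j\}$ lies in a unique clique $C$, the set $C\setminus e$ separates $i$ from $j$ in $G-e$, adding $e$ increases one $d_v$ by one, and
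$$\ell_G-\ell_{G-e}=-\frac n2\log\big(1-\hat\rho^2_{ij\mid C\setminus e}\big).\tag{2.2}$$
A minimal triangulation is recovered from any of its perfect orderings by vertex elimination in $G_t$. Hence $|\mathcal M_t|\le p!$.

### 2.2. Edge strength

For decomposable $G$, the Kullback–Leibler cost of imposing $G$ is
$$D(\Omega,G)=\min_{\Theta\in\mathcal P_G}\mathrm{KL}\{N(0,\Omega^{-1})\,\|\,N(0,\Theta^{-1})\}=\frac12\sum_v\log\frac{\mathrm{var}(v\mid\mathrm{pa}(v))}{\mathrm{var}(v\mid\text{all earlier vertices})}.\tag{2.3}$$
It decreases when edges are added. Conditioning on the variables outside a set $U$ shows that $D(\Omega,G)\ge D(\Omega_U,G[U])$, where $\Omega_U$ is the principal submatrix.

**Definition 2.1** (Edge strength). Let $\delta(\Omega)$ be the minimum of $D(\Omega_U,F)/t$ over all $t\ge1$, all choices of $t$ disjoint true edges with vertex set $U$, and all decomposable graphs $F$ on $U$ containing none of these $t$ edges. Put $\delta(\Omega)=\infty$ if $G_t$ has no edges.

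For $t=1$ the quantity is $-\frac12\log(1-\rho^2)$, where $\rho$ is the partial correlation of the edge. So a lower bound on $\delta$ extends the usual condition on $\rho_L$ to several edges.

Some extension is needed, because the cost of omitting edges need not add up [7]. For $\Omega=I+\mathbf 1\mathbf 1^T$ we have $\rho_L=1/2$, yet omitting every edge costs less than $\frac12\log(p+1)$. In [11] this is handled by limiting the total number of true edges.

**Proposition 2.1** (Edge strength of sparse models). *Scale $\Omega$ to have unit diagonal and let $\Lambda$ be its largest eigenvalue. Then $\delta(\Omega)\ge\rho_L^2/(4\Lambda^2)$. If $G_t$ has maximum degree $d$, then $\Lambda\le d+1$.*

### 2.3. Miscellaneous

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $A\cdot B=\mathrm{tr}(A^TB)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\lesssim y$ means $x\le Cy$.

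## 3. Bayesian hierarchical model and fractional posterior

Given a decomposable $G$, the covariance has the prior $\mathrm{HIW}_G(b,g\mathrm Y^T\mathrm Y)$, with $b>0$ fixed. The graph prior is $\pi(G)\propto\{q/(1-q)\}^{|E(G)|}$ on decomposable graphs. We raise the likelihood to a power $\beta\in(0,1]$. The model of [11] is the case $\beta=1$, $g=1/n$.

By conjugacy, a complete set $C$ of size $s$ contributes to the marginal likelihood the factor
$$|\mathrm Y_C^T\mathrm Y_C|^{-\beta n/2}\Big(\frac g{g+\beta}\Big)^{s(b+s-1)/2}\prod_{j=0}^{s-1}\frac{\Gamma\{(b+\beta n+j)/2\}}{\Gamma\{(b+j)/2\}},$$
times a constant to the power $s$. Multiplying along a perfect ordering gives
$$\pi(G\mid\mathrm Y)\propto\omega(G):=\exp\Big\{\beta\ell_G-\sum_v\sum_{0\le d<d_v}\lambda_d\Big\}.\tag{3.1}$$
Here
$$\lambda_d=\log\frac{1-q}q+\log\Big(1+\frac\beta g\Big)+\psi(b+d)-\psi(b+\beta n+d),\qquad \psi(x)=\log\frac{\Gamma\{(x+1)/2\}}{\Gamma(x/2)}.$$
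The function $\psi$ is increasing and concave, and $\psi(x)=\frac12\log(x/2)+o(1)$. So for large $p$,
$$\lambda:=\lambda_0\le\lambda_d\le\lambda+\log p\qquad(0\le d<p).\tag{3.2}$$

Every real value of $\lambda$ is attained by some $q$. Our theorems hold for all laws of the form (3.1)–(3.2). The only property of the penalty that we use is that it depends on the $d_v$ alone and that each added edge costs between $\lambda$ and $\lambda+\log p$, an isolated edge costing exactly $\lambda$.

## 4. Theoretical results below the critical dimension

The first result controls selection. It makes no assumption on $\Omega$.

**Theorem 4.1** (Likelihood ratio of a redundant edge after selection). *Let $\mathcal F$ be a family of at most $e^h$ triangulations, where $h\ge p$. Suppose each $K\in\mathcal F$ has a marked edge $e_K$ such that $K-e_K$ is also a triangulation. Let $\mu(K)\propto\pi_Ke^{\beta\ell_K}$ on $\mathcal F$, for arbitrary constants $\pi_K>0$. Let $\mathcal E_0$ be the event $\|\Omega^{1/2}S\Omega^{1/2}-I\|\le1/10$. If $\beta\le c/\log n$ and $h\log n\le cn$, then*
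$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\sum_{K\in\mathcal F}\mu(K)\,(\ell_K-\ell_{K-e_K})\Big]\le C\Big(1+\frac{\beta^2h^2}n\Big).$$

**Theorem 4.2** (Non-asymptotic concentration on minimal triangulations). *Let $\delta(\Omega)\ge\delta$ with $0<\delta\le1$. Assume*
$$p\log^2n\le cn\delta^2,\qquad \beta\le\frac c{\log n},\qquad 4\log p\le\lambda\le\frac{c\beta n\delta}p .$$
*Then*
$$\mathbb E\,\pi(G\notin\mathcal M_t\mid\mathrm Y)\le C\Big\{\frac1p+\frac\beta\lambda+\frac{\beta^3p^2\log^2p}{n\lambda}\Big\}.$$

For asymptotic statements we let $p\to\infty$ and use the class
$$\mathcal O_n=\{\Omega:\ \delta(\Omega)\ge(\log n)^{-3}\}.$$
By Proposition 2.1, it eventually contains every model of bounded degree with $\rho_L$ bounded away from zero, including lattices and expanders.

**Corollary 4.1** (Strong selection consistency up to $n^{4/5}$). *Let $p\le n^{4/5}/\log^3n$. Take $\lambda=4\log p$ and $\beta=Cp\log p\,(\log n)^3/n$ with $C$ large. Then*
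$$\sup_{\Omega\in\mathcal O_n}\mathbb E\,\pi(G\notin\mathcal M_t\mid\mathrm Y)\to0 .$$

The power on the likelihood can be exchanged for a change in the graph prior.

**Corollary 4.2** (The ordinary posterior). *Use the full likelihood and $g=1/n$.*

1. *If $p\le n^{1/2}/\log^3n$, the conclusion of Corollary 4.1 holds for the Bernoulli prior with $\lambda=30p\log p$.*
2. *Let $p\le n^{4/5}/\log^3n$ and let $\beta$ be as in Corollary 4.1. Independently of the data, draw i.i.d. positive stable variables $\xi_G$ with $\mathbb Ee^{-s\xi_G}=e^{-s^\beta}$. For a suitable $q$, the same conclusion holds for the prior $\pi(G)\propto\xi_G\{q/(1-q)\}^{|E(G)|}$, with the expectation taken over the data and the $\xi_G$.*

## 5. Theoretical results above the critical dimension

**Theorem 5.1** (Inconsistency for every tuning). *Let $n^{4/5}\log n\le p<n$. For any sequence of laws (3.1)–(3.2) with $\beta\in(0,1]$ and $\lambda\in\mathbb R$, there are $\Omega\in\mathcal O_n$ with $\rho_L\ge1/17$ such that*
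$$\pi(G\in\mathcal M_t\mid\mathrm Y)\xrightarrow{\ \mathbb P\ }0 .$$

Three models suffice. Small penalties fail on the empty graph and large penalties fail on a cycle. For the remaining penalties we construct a graph with exponentially many minimal triangulations of equal penalty. The data favour those in which one absent edge appears significant, and the posterior then adds that edge.

**Corollary 5.1** (The critical exponent). *Let $p\asymp n^\alpha$ with $0<\alpha<1$. If $\alpha<4/5$, some choice of $(\beta,q,g)$ makes the posterior concentrate on $\mathcal M_t$ uniformly over $\mathcal O_n$. If $\alpha>4/5$, no choice does.*

## 6. Discussion

On the class $\mathcal O_n$, the barrier anticipated in [11] exists, but it is not at $n^{1/3}$. With the full likelihood, a Bernoulli prior reaches $n^{1/2}$ and a randomized graph prior reaches $n^{4/5}$, up to logarithms. No combination of edge penalty and likelihood power goes further than $n^{4/5}$.

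Two questions remain. For $\beta=1$ with a Bernoulli prior, our results place the critical exponent in $[1/2,4/5]$ but do not determine it. Also, the third model behind Theorem 5.1 has large cliques and an ill-conditioned covariance matrix. The exponent may be larger on smaller classes, such as well-conditioned models of bounded degree.

## Appendix A. Some results on fitted precision matrices

In Appendices A–C we multiply each observation by $\Omega^{1/2}$, so that $\mathrm Y$ has i.i.d. $N(0,1)$ entries. This shifts every $\ell_G$ by the same constant. Each vertex becomes a vector in $\mathbb R^p$, and $\mathcal P_G$ becomes the positive definite part of a linear space of symmetric matrices. Let $\Pi_G$ be the orthogonal projection onto that space. Put
$$\Delta=S-I,\qquad R_K=S\hat\Omega_K-I-(\Delta-\Pi_K\Delta).$$
For a subspace $L$, let $S_L^{-1}$ be the inverse of the compression of $S$ to $L$, extended by zero.

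All functions that we differentiate are smooth where $\mathrm Y$ has full rank. The exceptional set has codimension $n-p+1$, and the moment bounds below justify integration by parts.

We use three known inequalities, for $m\ge2$.

- $\big\|\,\|\Delta\|\,\big\|_{L^m}\lesssim\sqrt{m/n}$ for $p\le m\le n$ [16, Theorem 4.6.1].
- A martingale with conditionally Gaussian increments and total conditional variance $V$ has $L^m$ norm at most $C\sqrt m\,\|V^{1/2}\|_{L^m}$ [3].
- A smooth function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^m}\le C\sqrt m\,\big\|\,|\nabla f|\,\big\|_{L^m}$ [12].

**Lemma A.1** (Linearization of the fit). *Let $K$ be a triangulation, $A$ a fixed matrix and $p\le m\le cn$. Put $\eta=\|\Delta\|+\|\hat\Omega_K-I\|$. Then*
$$\big\|\,\|S^{-1}\|\,\big\|_{L^m}\lesssim1,\qquad \|\eta\|_{L^m}\lesssim\sqrt{m/n},\qquad \|A\cdot R_K\|_{L^m}\lesssim\frac mn\|A\|_F .$$

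*Proof.* For a unit vector $x$, $x^TS^{-1}x$ is distributed as $n/\chi^2_{n-p+1}$. Maximizing over a $1/4$-net of size $9^p$ costs a factor $9^{p/m}$ in $L^m$. This proves the first bound.

Apply Gram–Schmidt to the vertices in a perfect ordering of $K$, obtaining $e_1,\dots,e_p$. Since $K$ contains $G_t$, the vector $e_v$ is proportional to the residual of $v$ on the span $L_v$ of $\mathrm{pa}(v)$. Regress $\mathrm Ye_v$ on $\mathrm YL_v$, with coefficient $b_v\in L_v$ and residual $r_v\in\mathbb R^n$. Then
$$\hat\Omega_K=\sum_v\frac n{|r_v|^2}(e_v-b_v)(e_v-b_v)^T.\tag{A.1}$$

Let $B=\sum_ve_vb_v^T$. For unit vectors $x,y$, the sum $x^TBy=\sum_v(x^Te_v)(b_v^Ty)$ is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $\|S^{-1}\|/n$. The martingale inequality and a net give $\big\|\,\|B\|\,\big\|_{L^m}\lesssim\sqrt{m/n}$. Also $|r_v|^2\sim\chi^2_{n-d_v}$ and $n/|r_v|^2\le\|S^{-1}\|$. The second bound follows from (A.1) and Hölder's inequality.

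For the third bound, write $S\hat\Omega_K=\sum_v|r_v|^{-2}\mathrm Y^Tr_v(e_v-b_v)^T$. The $e_v$ coordinate of $|r_v|^{-2}\mathrm Y^Tr_v$ is one. Given the earlier columns and $b_v$, its other coordinates have mean zero, because $r_v$ is symmetric and the later columns are independent and centred. Since $\mathbb Eb_v=0$, we get $\mathbb ES\hat\Omega_K=I$, and so $\mathbb ER_K=0$.

Differentiate the likelihood equation $\Pi_K\hat\Omega_K^{-1}=\Pi_KS$. The derivative $X=d\hat\Omega_K$ satisfies $\Pi_KX=X$ and
$$\Pi_K(\hat\Omega_K^{-1}X\hat\Omega_K^{-1})=-\Pi_K\,dS .$$
Pairing with $X$ gives $\|X\|_F\le\|\hat\Omega_K\|^2\|dS\|_F$. Therefore
$$\|X+\Pi_KdS\|_F\lesssim\eta(1+\eta)\|dS\|_F,$$
by the differentiated equation when $\eta\le1/2$ and by the triangle inequality otherwise. Now
$$dR_K=dS(\hat\Omega_K-I)+\Delta X+(X+\Pi_KdS),\qquad \|dS\|_F\le2(\|S\|/n)^{1/2}\|d\mathrm Y\|_F .$$
So the gradient of $A\cdot R_K$ in $\mathrm Y$ has norm at most $Cn^{-1/2}\eta(1+\eta)^3\|A\|_F$. The Gaussian moment inequality completes the proof. ∎

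We shall also use that the maximum of $e^m$ variables has $L^m$ norm at most $e$ times the largest individual $L^m$ norm.

**Lemma A.2** (Uniform bound on overfitting). *Let $p\le cn$. With probability at least $1-C/p$, every $H\in\mathcal M_t$ and every decomposable $K\supset H$ with $r$ additional edges satisfy*
$$\ell_K-\ell_H\le12(r+p)\log p.\tag{A.2}$$

*Proof.* Join $H$ to $K$ by single-edge additions. At each step the squared partial correlation in (2.2) is $\mathrm{Beta}(\frac12,\frac{n-d-1}2)$ for some $d<p$. This holds throughout the model preceding the step. By Basu's theorem the statistic is independent of that model's sufficient statistic, and hence of all earlier steps.

The Beta integral gives $\mathbb E(1-\hat\rho^2)^{-n/8}\le2$, so $\mathbb E\exp\{(\ell_K-\ell_H)/4\}\le2^r$. By Markov's inequality, the failure probability is at most $p!\sum_{r\ge0}p^{2r}p^{-3(r+p)}\le C/p$. ∎

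## Appendix B. Proof of Theorem 4.1

**The statistic.** Fix $K\in\mathcal F$ with $e_K=\{i,j\}$, and let $L$ be the span of the separator in (2.2). Let $a,a'$ be the unit residuals of $i,j$ on $L$. The separator also separates $i$ from $j$ in $G_t$, so $a\perp a'$. Put
$$\hat a=a-S_L^{-1}Sa,\qquad \hat a'=a'-S_L^{-1}Sa',\qquad z_K=\sqrt n\,\hat a^TSa'.$$
Thus $z_K/\sqrt n$ is the sample partial covariance of $a$ and $a'$ given $L$. On $\mathcal E_0$ their sample conditional covariance matrix has eigenvalues in $[0.9,1.1]$, and (2.2) gives $\ell_K-\ell_{K-e_K}\le z_K^2$.

Given $\mathrm Y$, draw $K_1,K_2,\dots$ independently from $\mu$. From now on $\mathbb E$ includes these draws. Write $z=z_{K_1}$ and $T^2=\mathbb Ez^2$. It suffices to prove $T\lesssim1+\beta h/\sqrt n$.

**Derivatives.** Let $\partial_A$ be the derivative along $\mathrm Y\mapsto\mathrm Y+t\mathrm YA$. For constant $A$, Gaussian integration by parts gives
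$$\mathbb E\{n(A\cdot\Delta)\varphi(\mathrm Y)\}=\mathbb E\,\partial_A\varphi(\mathrm Y).\tag{B.1}$$
We have $\partial_AS=SA+A^TS$, and so $\partial_A\ell_K=-nA\cdot(S\hat\Omega_K)$ by (2.1). Consequently
$$\partial_A(\ell_K-\ell_{K'})=n\{(\Pi_K-\Pi_{K'})A\}\cdot\Delta-nA\cdot(R_K-R_{K'}).\tag{B.2}$$
Also
$$\partial_A\mu(K)=\beta\mu(K)\sum_{K'}\mu(K')\,\partial_A(\ell_K-\ell_{K'}).$$
Finally $dz_K=\sqrt n\,\hat a^T(dS)\hat a'$. Hence, uniformly in $K$, $|\partial_Az_K|$ is at most $\sqrt n\|A\|_F$ times a fixed polynomial in $\|S\|$ and $\|S^{-1}\|$.

**First integration by parts.** Take $A=\hat aa'^T$. The vector field $\mathrm YA$ moves only the column $\mathrm Ya'$ and does not depend on that column. Its divergence is therefore zero, and its inner product with $\mathrm Y$ is $\sqrt n\,z_K$. Integrate by parts against $z_K\mu(K)$ and sum over $K$:
$$T^2=n^{-1/2}\mathbb E\,\partial_Az+\beta n^{-1/2}\mathbb E\{z\,\partial_A(\ell_{K_1}-\ell_{K_2})\}.$$
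Here $A$ is the matrix attached to $K_1$. The first term is $O(1)$.

In the second term, replace $A$ by $A_1=aa'^T$. Since $|\hat a-a|\le\|S^{-1}\|\|\Delta\|$, the derivative changes by at most
$$2n\|S^{-1}\|\,\|\Delta\|\max_K\|S\hat\Omega_K-I\| .$$
This has $L^2$ norm $O(h)$ by Lemma A.1. The same is true of $nA_1\cdot(R_{K_1}-R_{K_2})$, by maximizing over pairs. With $A_2=\beta(\Pi_{K_1}-\Pi_{K_2})A_1$, equation (B.2) gives
$$T^2\le C+\frac{C\beta hT}{\sqrt n}+u_2,\qquad\text{where } u_j:=\sqrt n\,\mathbb E\{z\,A_j\cdot\Delta\}.\tag{B.3}$$

**Iteration.** Define
$$A_{j+1}=\beta\sum_{l\le j}(\Pi_{K_l}-\Pi_{K_{j+1}})A_j .$$
The matrix $A_j$ is a deterministic function of $K_1,\dots,K_j$. Let $j_*=\lceil\log n\rceil+2$. A difference of two orthogonal projections has norm at most one, and $\beta j_*\le1/3$. Hence
$$\|A_j\|_F\le\alpha_j:=\beta3^{2-j}\qquad(2\le j\le j_*).$$

For each fixed tuple apply (B.1) with $A=A_j$ and $\varphi=z_{K_1}\prod_{l\le j}\mu(K_l)$, and then sum over tuples. By (B.2),
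$$u_j=u_{j+1}+n^{-1/2}\mathbb E\,\partial_{A_j}z-\beta\sqrt n\sum_{l\le j}\mathbb E\{z\,A_j\cdot(R_{K_l}-R_{K_{j+1}})\}.$$
There are at most $e^{(j+1)h}$ tuples $(K_1,\dots,K_{j+1})$. Lemma A.1 with $m=(j+1)h$ and the Cauchy–Schwarz inequality yield
$$|u_j-u_{j+1}|\lesssim\alpha_j\big(1+\beta j^2hT/\sqrt n\big).$$
At the last step,
$$|u_{j_*}|\le\alpha_{j_*}T\,(n\,\mathbb E\|\Delta\|_F^2)^{1/2}\lesssim\alpha_{j_*}pT\le T .$$
Summing over $j$ and substituting in (B.3) gives $T^2\lesssim1+T(1+\beta h/\sqrt n)$, as required. ∎

## Appendix C. Missing edges and strong selection consistency

### C.1. Proof of Proposition 2.1

Fix $U$ and $F$ as in Definition 2.1. Let $Z$ be symmetric, equal to $\Omega_{ij}/(2\Lambda^2)$ on the $t$ omitted edges and zero elsewhere. Then $\|\Omega_U^{1/2}Z\Omega_U^{1/2}\|\le1/2$, and $\mathrm{tr}(Z\Theta)=0$ for every $\Theta\in\mathcal P_F$.

The divergence from $N(0,\Omega_U^{-1}+Z)$ to $N(0,\Theta^{-1})$ is nonnegative. Expanding it and using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
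$$2D(\Omega_U,F)\ge\log\det(I+\Omega_UZ)\ge\mathrm{tr}(\Omega_UZ)-\Lambda^2\|Z\|_F^2\ge\frac{t\rho_L^2}{2\Lambda^2}.$$
The bound $\Lambda\le d+1$ follows from row sums. ∎

### C.2. Graphs that omit a true edge

**Lemma C.1** (No true edge is lost). *Let $\beta\le1$ and $\delta(\Omega)\ge\delta$, with $0<\delta\le1$. Assume $p\log^2n\le cn\delta^2$ and $(3+30\beta)\log p\le\lambda\le c\beta n\delta/p$. Then $\mathbb E\,\pi(G\not\supset G_t\mid\mathrm Y)\le C/p$.*

*Proof.* Fix a small absolute constant $c_1$. Apply Lemma A.1 with $m=3p\log p$, and Lemma A.2. With probability $1-C/p$, inequality (A.2) holds and $\|\Delta\|+\|\hat\Omega_H-I\|\le c_1\delta$ for all $H\in\mathcal M_t$. We work on this event.

Let $G\not\supset G_t$ be decomposable. Choose a maximal set of $t$ disjoint true edges missing from $G$, with vertex set $U$. Form $K$ from $G$ by joining each vertex of $U$ to all other vertices. This preserves decomposability, adds at most $2tp$ edges, and restores every true edge. Choose $H\in\mathcal M_t$ with $H\subset K$, and let $r=|E(K)\setminus E(H)|$.

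*Doubling the noise.* Put $S_0=\hat\Omega_H^{-1}$, $E=S-S_0$, $S_s=S_0+sE$ and $f(s)=\ell_K(S_s)-\ell_H$. Since $\hat\Omega_H\in\mathcal P_K$ and $\Pi_HE=0$, we have $f(0)=f'(0)=0$. We claim that $f(2)\le5f(1)$.

For a vertex $v$ of $K$, let $L$ be the span of its parents and $x$ its residual under $S_0$. Then
$$\frac{\mathrm{var}_{S_s}(v\mid\mathrm{pa}(v))}{\mathrm{var}_{S_0}(v\mid\mathrm{pa}(v))}=1+sA_v-s^2B_v(s),$$
where
$$A_v=\frac{x^TEx}{x^TS_0x},\qquad B_v(s)=\frac{(Ex)^T(S_s)_L^{-1}Ex}{x^TS_0x}.$$
For $0\le s\le2$ we have $|A_v|\lesssim c_1$, $B_v(0)\lesssim c_1^2$ and $B_v(s)=\{1+O(c_1)\}B_v(0)$. So minus the logarithm of the variance ratio equals
$$-sA_v+\{1+O(c_1)\}\,s^2\{B_v(0)+A_v^2/2\}.$$
The linear terms sum to zero because $f'(0)=0$. This proves the claim for small $c_1$.

*The loss in likelihood.* By (2.1), $\ell_G$ is convex in $S$. Moreover
$$\ell_G(S_0)=\ell_H-nD(\hat\Omega_H,G),\qquad \ell_G(S_2)\le\ell_K(S_2)\le\ell_H+5f(1).$$
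In the original coordinates, $\hat\Omega_H$ lies between $(1-c_1\delta)\Omega$ and $(1+c_1\delta)\Omega$. Formula (2.3) on $U$ therefore gives
$$D(\hat\Omega_H,G)\ge D(\Omega_U,G[U])-Cc_1\delta t\ge\delta t/2 .$$
Since $S=(S_0+S_2)/2$, convexity and (A.2) give
$$\ell_G-\ell_H\le30(r+p)\log p-n\delta t/4 .$$

*Summation.* Given $H$, $r$ and $t$, there are at most $p^{2r}p^{2t}4^{tp}$ choices of $G$. Compare the penalties of $G$ and $H$ through $K$. The graphs assigned to $H$ have total weight at most
$$\omega(H)\sum_{t\ge1}\sum_{r\ge0}p^{2r+2t}4^{tp}\exp\Big\{30\beta(r+p)\log p-\lambda r+2tp(\lambda+\log p)-\frac{\beta n\delta t}4\Big\}.$$
By the two bounds on $\lambda$, this is at most $C\omega(H)/p$. Summing over $H$ proves the lemma. ∎

### C.3. Proof of Theorem 4.2

By Lemma C.1 only non-minimal triangulations remain. Consider first those that exceed some $H\in\mathcal M_t$ by $r>p$ edges. By (A.2) their posterior mass is at most
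$$\sum_{r>p}p^{2r}e^{24\beta r\log p-\lambda r}\le C/p .$$

The others form a family $\mathcal F$ of size at most $e^h$, with $h=3p\log p$. Each $K\in\mathcal F$ has an edge $e_K$ whose removal leaves a triangulation, by the chain property in §2.1. Let $\mu$ be the posterior conditioned on $\mathcal F$, and put $X=\sum_K\mu(K)(\ell_K-\ell_{K-e_K})$. Jensen's inequality gives
$$p^2\sum_G\omega(G)\ge\sum_{K\in\mathcal F}\omega(K-e_K)\ge e^{\lambda-\beta X}\sum_{K\in\mathcal F}\omega(K).$$
Thus $\pi(\mathcal F\mid\mathrm Y)\le1/p$ unless $\beta X>\lambda/4$. By Theorem 4.1 and Markov's inequality, that event has probability at most $C/p+C\beta(1+\beta^2h^2/n)/\lambda$. ∎

### C.4. Proofs of Corollaries 4.1 and 4.2

In Corollary 4.1 the hypotheses of Theorem 4.2 hold with $\delta=(\log n)^{-3}$. The last term of the bound is $O(p^5\log^{13}n/n^4)=o(1)$.

For Corollary 4.2(1), apply Lemma C.1 with $\beta=1$. By (A.2), non-minimal triangulations have mass at most $\sum_{r\ge1}p^{2r+12(r+p)-30rp}\to0$.

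For part (2) we use a classical property of stable weights (see [13] for related identities). For constants $x_G>0$,
$$\mathbb E\frac{\xi_Gx_G}{\sum_K\xi_Kx_K}=\int_0^\infty\beta s^{\beta-1}x_G^\beta\exp\Big(-s^\beta\sum_Kx_K^\beta\Big)ds=\frac{x_G^\beta}{\sum_Kx_K^\beta}.$$
Take $x_G$ to be the ordinary posterior weight under the Bernoulli prior. The right side is then a law of the form (3.1)–(3.2), with power $\beta$ and penalties $\beta\lambda_d$. Choose $q$ so that $\beta\lambda_0=4\log p$, and apply Corollary 4.1. ∎

## Appendix D. Proof of Theorem 5.1

Put
$$N=\lfloor n^{4/5}\log n/7\rfloor,\qquad k=\lfloor n^{2/5}/\log n\rfloor,\qquad h=k\log n .$$
Variables not used in a construction are independent of all others. They are isolated in every graph that we compare, and their factors cancel. For each $n$ we choose the model according to the size of $\lambda$.

### D.1. Small and large penalties

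If $\lambda\le\log p$, take $\Omega=I$. Each one-edge graph has at least $1/p$ times the weight of the empty graph. Hence $\pi(\mathcal M_t\mid\mathrm Y)\le2/(p-1)$.

Next suppose $\lambda>\log p$ and $\lambda\ge C_0\beta n/N$, for a large constant $C_0$. Take a cycle on $N$ vertices, with unit diagonal and $\Omega_{ij}=1/4$ on its edges. Its minimal triangulations are the triangulations of an $N$-gon. There are at most $4^N$ of them, and each has $d_v\le2$ for all $v$.

With probability tending to one, the entries of $S-\Omega^{-1}$ are $O(\sqrt{\log n/n})$. Each of the $N$ correctly specified regressions in (2.1) then improves on its true parameters by $O(\log n)$. Setting one edge entry of $\Omega$ to zero lowers the log likelihood by $O(n)$. If $P$ is the resulting path, it follows that $\ell_H-\ell_P\le Cn$ for all $H\in\mathcal M_t$. Therefore
$$\pi(\mathcal M_t\mid\mathrm Y)\le4^N\exp\{C\beta n-(N-2)\lambda\}\to0 .$$

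It remains to treat
$$\log p<\lambda<C_0\beta n/N.\tag{D.1}$$

### D.2. The construction

Let $f_l,w_l$ ($l\le k$), $g_m,\eta_m$ ($m\le N$), $u$ and $u'$ be independent standard normal variables. Let $\tau=\varsigma/\sqrt k$, where $\varsigma$ is a small absolute constant. The number $\theta\in(0,1/2]$ is chosen last. Define
$$x_l=f_l/\theta,\qquad x_l'=x_l-w_l,\qquad y_m=g_m/\theta,\qquad y_m'=y_m+\sqrt N\eta_m,$$
$$i=u+\tau\sum_lx_l,\qquad i'=u'-\tau\sum_lx_l' .$$
Write $X,X',I,I'$ for the sets of the $x_l,x'_l,y_m,y'_m$ respectively. Let $\Gamma$ be the graph with the edges $x_lx_l'$ and the four complete sets
$$C_1=X\cup I\cup\{i\},\quad C_2=X'\cup I'\cup\{i'\},\quad C_3=I\cup I'\cup\{i\},\quad C_4=I\cup I'\cup\{i'\}.$$
The precision matrix $\Omega^0$ of these variables is supported on $\Gamma$.

We now make every edge strong without changing their law. For $s=1,\dots,4$, add a set $Z_s$ of $N$ new vertices, and put $\bar C_s=C_s\cup Z_s$. Let $B_s$ have rows indexed by $\bar C_s$ and $N$ columns. Its first column is identically 2. For $r\ge2$ its entries are $\gamma_{svr}/\sqrt{Cr\log N}$, where the $\gamma_{svr}$ are independent standard normal variables. We fix a realization of them below. Set
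$$\Omega=\Omega^0+\sum_sB_sB_s^T,$$
with all matrices padded by zeros.

The rows of $B_s$ in $Z_s$ form an invertible matrix almost surely. So $\Omega$ is positive definite, and integrating out the $Z_s$ leaves exactly the precision $\Omega^0$.

For large $C$, with probability tending to one the random part of every row has norm at most one. All entries of $B_sB_s^T$ then lie in $[3,5]$. Thus $G_t$ consists of the complete sets $\bar C_s$ and the edges $x_lx_l'$. Its edge entries have absolute value at least one and the diagonal is at most 17, so $\rho_L\ge1/17$.

**Lemma D.1** (Edge strength of the construction). *The $\gamma_{svr}$ can be fixed so that $\delta(\Omega)\ge c/\log^2N$ for all $\theta\le1/2$.*

*Proof.* *A random matrix property.* A $j\times j$ standard Gaussian matrix has at least $cj$ singular values above $c\sqrt j$, with probability $1-2e^{-cj^2}$. Indeed, its nuclear norm is $\sqrt j$-Lipschitz and has mean at least $cj^{3/2}$. Gaussian concentration keeps this norm above half its mean and the Frobenius norm below $2j$, and these two bounds imply the assertion.

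Take disjoint $A,A'\subset\bar C_s$ of size $j$, with $C\log N\le j<N$. Suppose $A'$ lies within one of $X,X',I,I',Z_s$. The contribution of the $\gamma$'s to $\Omega_{AA'}$ is $M\gamma_{A'}^T/(C\log N)$. Here $\gamma_{A'}$ collects the Gaussian variables attached to $A'$, and $M$ is independent of it.

The matrix $M$ contains the columns $(\gamma_{svr}/r)_{v\in A}$ for $2\le r\le j+1$. So it has $cj$ singular values above $c/\sqrt j$. Project onto the corresponding singular vectors and apply the Gaussian assertion again. This shows that $M\gamma_{A'}^T$ has $cj$ singular values above $c$.

The remaining contributions to $\Omega_{AA'}$ are a matrix of rank at most six and a matrix of norm at most $1/N$. There are at most $(7N)^{2j}$ pairs $A,A'$ of size $j$. By a union bound we may fix the $\gamma$'s so that every such $\Omega_{AA'}$ has $cj$ singular values above $c/\log N$.

The matrices $\Omega_A$ and $\Omega_{A'}$ have trace at most $17j$. So each has at most $cj/3$ eigenvalues above a large constant. By the singular value inequalities for products, $\Omega_A^{-1/2}\Omega_{AA'}\Omega_{A'}^{-1/2}$ has at least $cj/3$ singular values above $c'/\log N$. These are the canonical correlations of $A$ and $A'$ given all other variables. Their conditional mutual information is therefore at least $cj/\log^2N$.

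*Omitted edges inside the complete sets.* Let $t,U,F$ be as in Definition 2.1, and write $D=D(\Omega_U,F)$. A single omitted edge gives $D\ge c$. Let $\nu$ be the largest number of disjoint non-edges of $F$ lying in one set $\bar C_s$.

On their $2\nu$ endpoints, $F$ has no clique larger than $\nu$. Take a tree decomposition of this induced graph into complete sets, with tree degrees at most three. Some tree edge has at least $\nu/3$ vertices appearing only on each of its two sides. Otherwise, orient every edge away from a side with fewer; the set at a sink would then have more than $\nu$ vertices.

The two sides have no $F$-edge between them. They contain sets $A,A'$ as above with $j=\lfloor\nu/12\rfloor$, provided $\nu\ge C\log N$. Together with $D\ge c$, this gives $D\ge c\nu/\log^2N$ for every $\nu$.

*Omitted edges $x_lx_l'$.* At least $t-4\nu$ of the $t$ edges have this form. After discarding at most $4\nu$ more, their endpoints in $X$ are complete in $F$, and so are their endpoints in $X'$. Restrict to these endpoints.

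Since $F$ has no chordless 4-cycle, the neighbourhoods in $X'$ of the vertices $x_l$ are nested. We may therefore number the pairs so that $x_mx_l'\notin F$ whenever $m\le l$. Add all other edges, and apply (2.3) with the $x$'s first. The term for $x_l'$ is at least the mutual information of $x_l$ and $x'_l$ given everything except the later $x'_m$.

Marginalizing those variables leaves the precision entry $(x_l,x_l')$ unchanged and does not increase the diagonal. So each term is at least $\rho_L^2/2$, and $D\ge c(t-8\nu)$. The two lower bounds together give $D\ge ct/\log^2N$. ∎

### D.3. The likelihood of a minimal triangulation

The neighbourhood of each vertex of $Z_s$ is complete. Such a vertex receives no fill-in edge in a minimal triangulation, and it contributes the same factor to all weights below. We may thus work with $\Gamma$ and $\Omega^0$.

The vertex set of $\Gamma$ is the disjoint union of the complete sets $C_1$ and $C_2$. In any triangulation, the neighbourhoods in $C_2$ of the vertices of $C_1$ are nested, as in [17]. A minimal triangulation therefore comes from an ordering of $C_1$: each vertex is joined to its own $\Gamma$-neighbours and to those of its predecessors.

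Move $i$ just before the first vertex of $I$ if it comes later, and move the rest of $I$ just after that vertex. This only removes edges. So every minimal triangulation is the graph $H_\sigma$ of an ordering
$$\sigma=(x_J,\ i,\ x_{J_0},\ I,\ x_{J'}),$$
where the ordered lists $J,J_0,J'$ partition $\{1,\dots,k\}$. There are at most $(k+2)!\le e^{Ch}$ such $\sigma$.

A perfect ordering of $H_\sigma$ is $C_1,\ x'_J,\ I',\ x'_{J_0},\ i',\ x'_{J'}$. The vertex $x_l'$ has $k+2N$ parents if $l\in J_0$, and $k+N+1$ parents otherwise. The other parent counts do not depend on $\sigma$. Hence all $\sigma$ with $J_0=\emptyset$ have the same penalty, and each element of $J_0$ costs at least $(N-1)\lambda$. When $J_0=\emptyset$, the graphs $H_\sigma+ii'$ are distinct non-minimal triangulations.

Let $\theta\to0$ with the underlying normal samples fixed. In the limit, the parent columns of every vertex of $C_2$ span all the $f_l$ and $g_m$. Project these out, leaving $n'=n-k-N$ dimensions. Let $\Xi$ be the $n'\times(k+2)$ standard Gaussian matrix with columns $u,u',w_1,\dots,w_k$, indexed by $0,0',1,\dots,k$. Let $P$ be the projection onto the columns $\eta_m$, and put
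$$W=\Xi^T\Xi,\qquad W_1=\Xi^TP\Xi,\qquad W_2=W-W_1 .$$
Then $W_1$ and $W_2$ are independent standard Wishart matrices with $N$ and $n'-N$ degrees of freedom. Define
$$a=e_0+\tau\sum_{l\in J}e_l,\qquad a'=e_{0'}+\tau\sum_{l\in J'}e_l .$$
For $l\in J$, let $a^{(l)}$ be $a$ with the sum restricted to indices before $l$. For $l\in J'$, let it be $a'$ with the sum restricted to indices after $l$. Let $r_l$ be the cosine of the angle between $w_l$ and $\Xi a^{(l)}$.

The limiting residual sums of squares in (2.1) are as follows.

- For $x_l'$ with $l\in J$, the value is $|w_l|^2(1-r_l^2)$.
- For $I'$, the product is a factor free of $\sigma$ times $a^TW_2a/a^TWa$.
- For $x_l'$ with $l\in J_0$, the value is $e_l^TW_2e_l$.
- For $i'$, the value is $a'^TW_2a'$.
- For $x_l'$ with $l\in J'$, the value is $|w_l|^2(1-r_l^2)\,|\Xi a^{(l)}|^2/|\Xi(a^{(l)}+\tau e_l)|^2$. The last ratios telescope to $|u'|^2/a'^TWa'$.

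Up to a term free of $\sigma$, the log likelihood $\ell_{H_\sigma}$ thus converges almost surely to
$$L_\sigma=\phi(a)+\phi(a')+\sum_{l\in J_0}\phi(e_l)+\Psi_\sigma,\tag{D.2}$$
where
$$\phi(v)=\frac n2\log\frac{v^TWv}{v^TW_2v},\qquad \Psi_\sigma=-\frac n2\sum_{l\in J\cup J'}\log(1-r_l^2).$$
For $J_0=\emptyset$, the gain from adding $ii'$ converges to
$$-\frac n2\log\Big\{1-\frac{(a^TW_2a')^2}{(a^TW_2a)(a'^TW_2a')}\Big\}.\tag{D.3}$$
We shall prove, for these limits, that
$$\sum_\sigma\omega(H_\sigma)\Big/\sum_{\sigma:\,J_0=\emptyset}\omega(H_\sigma+ii')\xrightarrow{\ \mathbb P\ }0.\tag{D.4}$$
For fixed $n$ the ratio converges almost surely as $\theta\to0$. So (D.4) also holds for a sufficiently small $\theta=\theta_n>0$, and this proves the theorem.

### D.4. The selection effect

Let $\kappa=N/n'$ and $Q=W_1-\kappa W$. Outside an event of probability $Ce^{-ck}$,
$$\|W-n'I\|\lesssim\sqrt{nk},\qquad \|W_1-NI\|+\|Q\|\lesssim\sqrt{Nk},\qquad \max_\sigma\sum_lr_l^2\lesssim h/n.\tag{D.5}$$
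The last bound is a union bound over $\sigma$. For fixed $\sigma$ the $r_l^2$ are independent $\mathrm{Beta}(\frac12,\frac{n'-1}2)$ variables, as one sees by revealing $J$ forwards and $J'$ backwards.

All integrands below are bounded by fixed polynomials in $n$, $\|W\|$ and $\|W_2^{-1}\|$. The exceptional event therefore contributes less than any power of $1/n$ to their expectations.

On (D.5) we have $\Psi_\sigma\lesssim h=o(\sqrt{Nk})$ and $\phi(e_l)\lesssim N$. For $|v|\asymp1$,
$$\phi(v)=\text{const}-\frac n2\log\Big\{1-\frac{v^TQv}{(1-\kappa)v^TWv}\Big\}=\text{const}+\frac{v^TQv}{2|v|^2}+o(\sqrt{Nk}).\tag{D.6}$$
The first two derivatives of $\phi$ in $v$ are $O(\sqrt{Nk})$.

By (D.1), orderings with $J_0\ne\emptyset$ have relative total weight at most
$$e^{Ch+C\sqrt{Nk}}\sum_{m\ge1}e^{m\{CN-(N-1)\lambda\}}\to0 .$$
From now on $J_0=\emptyset$, and $\mu(\sigma)\propto e^{\beta L_\sigma}$.

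**Step 1: selection makes $a^TQa'$ negative.** Given $u,u'$ and $P$, the pairs $(Q_{0l},Q_{0'l})$ are i.i.d. centred Gaussian with covariance $N\{I_2+o_{\mathbb P}(1)\}$. Also $Q_{00}$ and $Q_{0'0'}$ are $O_{\mathbb P}(\sqrt N)$. The choice $J=\{l:Q_{0l}>Q_{0'l}\}$ therefore gives, with probability tending to one,
$$a^TQa+a'^TQa'\ge(\varsigma-C\varsigma^2)\sqrt{Nk}.$$

Dropping the factors $|a|^{-2}$ and $|a'|^{-2}$ in (D.6) costs $O(\varsigma^2\sqrt{Nk})$. By (D.1), $\beta\sqrt{Nk}/h\to\infty$, so $\mu$ concentrates where $L_\sigma$ is within $o(\sqrt{Nk})$ of its maximum. Fix $\varsigma$ small. Then, with probability tending to one jointly over the data and $\sigma\sim\mu$,
$$a^TQa+a'^TQa'\ge\varsigma\sqrt{Nk}/2 .$$

The vector $a+a'$ does not depend on $\sigma$, so $(a+a')^TQ(a+a')=O_{\mathbb P}(\sqrt N)$. Expanding this form gives, with probability tending to one,
$$a^TQa'\le-c\sqrt{Nk}.\tag{D.7}$$

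The remaining steps show that $a^TWa'$ is too small to cancel (D.7). We need one derivative bound. Under a variation $dW$,
$$n|dr_l|\lesssim|e_l^T(dW)a^{(l)}|+|r_l|\,\|dW\| .$$
Different $l$ use different rows of $dW$. The Cauchy–Schwarz inequality and (D.5) therefore give
$$|d\Psi_\sigma|\lesssim\sqrt{h/n}\,\|dW\|_F.\tag{D.8}$$
Since $\Psi_\sigma$ depends only on the diagonal blocks $\{0\}\cup J$ and $\{0'\}\cup J'$, we may restrict $dW$ to them in (D.8).

Given the data, draw $\sigma_1,\sigma_2$ independently from $\mu$. Subscripts 1 and 2 on $a,a',L,\Psi$ refer to these draws.

**Step 2: two draws are close.** Let $M=aa^T/|a|^2+a'a'^T/|a'|^2$, with $M_1,M_2$ its values at the two draws. Let $\partial$ be the derivative along $\Xi\mapsto\Xi+tP\Xi M_1$. Then $dW=dW_1=W_1M_1+M_1W_1$ and $dW_2=0$. Integration by parts as in (B.1) gives
$$\mathbb E\{M_1\cdot(W_1-NI)\}=\beta\,\mathbb E\,\partial(L_1-L_2).$$
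The left side is $O(\sqrt{Nk})$.

On the right, $\partial\phi(v)=n\,v^TW_1M_1v/v^TWv$. With (D.5) and (D.8), this yields
$$\partial L_j=\frac{nN}{n'}M_1\cdot M_j+O(\sqrt{Nh}),\qquad j=1,2 .$$
By exchangeability, $\mathbb E\,M_1\cdot(M_1-M_2)=\frac12\mathbb E\|M_1-M_2\|_F^2$. Since $a=Me_0/(e_0^TMe_0)$, we have $|a_1-a_2|\lesssim\|M_1-M_2\|_F$. Hence
$$\beta\,\mathbb E|a_1-a_2|^2\lesssim\sqrt{h/N}.\tag{D.9}$$
Note also that $|a_1'-a_2'|=|a_1-a_2|$.

**Step 3: $a^TWa'$ is small.** Put $\zeta=a_1^TWa_1'/\sqrt n$ and $A_j=a_ja_j'^T$. Let $\partial_A$ be the derivative along $\Xi\mapsto\Xi+t\Xi A$. We have $\mathrm{tr}A_1=0$ and $|\partial_{A_1}\zeta|\lesssim\sqrt n$. Integration by parts gives
$$\mathbb E\zeta^2=O(1)+\beta n^{-1/2}\mathbb E\{\zeta\,\partial_{A_1}(L_1-L_2)\}.$$

Since $\partial_A\phi(v)=\nabla\phi(v)^TAv$, the $\phi$ terms of $\partial_{A_1}(L_1-L_2)$ are $O(\sqrt{Nk}\,|a_1-a_2|)$.

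For the $\Psi$ terms, note that $\partial_{A_j}W=Wa_ja_j'^T+a_j'a_j^TW$. On the first diagonal block of $\sigma_j$ this vanishes. On the second it involves only off-diagonal entries of $W$, and has Frobenius norm $O(\sqrt{nk})$. By (D.8),
$$|\partial_{A_j}\Psi_j|\lesssim h,\qquad |\partial_{A_1-A_2}\Psi_2|\lesssim\sqrt{nh}\,|a_1-a_2| .$$
Altogether $|\partial_{A_1}(L_1-L_2)|\lesssim h+\sqrt{nh}\,|a_1-a_2|$. The Cauchy–Schwarz inequality and (D.9) give
$$\mathbb E\zeta^2\lesssim1+\frac{h^2}n+\frac{h^{3/2}}{\sqrt N}\lesssim\frac{n^{1/5}}{\sqrt{\log n}}=o\Big(\frac{Nk}n\Big).$$
Thus $a^TWa'=o_{\mathbb P}(\sqrt{Nk})$.

**Step 4: conclusion.** We have $W_2=(1-\kappa)W-Q$. Step 3 and (D.7) give $a^TW_2a'\ge c\sqrt{Nk}$ with probability tending to one. The gain (D.3) is then at least $cNk/n\asymp n^{1/5}$.

So, with probability tending to one, at least half the mass of $\mu$ lies on orderings for which
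$$\frac{\omega(H_\sigma+ii')}{\omega(H_\sigma)}\ge\exp\{c\beta n^{1/5}-\lambda-\log p\}.$$
By (D.1), $\log p<\lambda\lesssim\beta n^{1/5}/\log n$, so the right side tends to infinity. This proves (D.4). Lemma D.1 shows that $\Omega\in\mathcal O_n$ for large $n$, which completes the proof of Theorem 5.1. Corollary 5.1 follows from it and Corollary 4.1. ∎

## References

[1] Bhattacharya, A., Pati, D. & Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* **47**, 39–66.

[2] Carvalho, C. M. & Scott, J. G. (2009). Objective Bayesian model selection in Gaussian graphical models. *Biometrika* **96**, 497–512.

[3] Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal* **43**, 697–704.

[4] Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* **21**, 1272–1317.

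[5] Fitch, A. M., Jones, M. B. & Massam, H. (2014). The performance of covariance selection methods that consider decomposable models only. *Bayesian Analysis* **9**, 659–684.

[6] Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis* **9**, 531–544.

[7] Jog, V. & Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

[8] Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.

[9] Lee, K. & Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. *Electronic Journal of Statistics* **15**. arXiv:2004.08102.

[10] Liu, C. & Martin, R. (2019). An empirical $G$-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807.

[11] Niu, Y., Pati, D. & Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. *Bernoulli* **27**, 637–672. arXiv:1901.04134.

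[12] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

[13] Pitman, J. & Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* **25**, 855–900.

[14] Russo, D. & Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory* **66**, 302–323.

[15] Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[17] Yannakakis, M. (1981). Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods* **2**, 77–79.
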